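# Shrinkage bounds on minimax Stein estimates for spherically symmetric sample means and infinitely divisible distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ have a spherically symmetric density about $\theta\in\mathbb R^p$, with $E_0[\|X\|^2]$ and $E_0[\|X\|^{-2}]$ finite, and let $\theta$ be estimated under quadratic loss. Fourdrinier and Strawderman showed that, if $p\ge4$ and $X$ is a projection of a spherically symmetric vector in $\mathbb R^{p+k}$, the James–Stein estimator dominates $X$ for shrinkage constants up to the fraction $1-2/(p+k)$ of $2/E_0[\|X\|^{-2}]$. We ask how this fraction changes when $X$ is the mean of $n$ independent and identically distributed observations of this kind. For $p\ge4$ it is at least $1-C_0/(n(p+k))$, where $C_0$ is an absolute constant, and this order cannot be improved. If $X-\theta$ is infinitely divisible, or more generally is a spherically symmetric Lévy process at an independent random time, the fraction is exactly 1 for every $p\ge3$. This extends Strawderman's bound for scale mixtures of normals to distributions that need not be unimodal, or projections from any higher dimension. The bounds also hold for Stein-type estimators satisfying a Riesz potential condition.

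*AMS subject classifications:* primary 62C20; secondary 60E07, 60E15

*Keywords:* Minimax estimators; Quadratic loss; Spherically symmetric distributions; Sample mean; Infinite divisibility; Correlation inequalities

## 1. Introduction

Let $X=\theta+S$, where $\theta\in\mathbb R^p$ is unknown, $p\ge3$, and $S$ has a spherically symmetric density $f(\|s\|^2)$. The loss is $\|\delta-\theta\|^2$. The moments $E_0[\|X\|^2]$ and $E_0[\|X\|^{-2}]$ are always assumed finite. Minimaxity refers to estimators based on $X$, among which $X$ itself is minimax.

Our first concern is the James–Stein estimator
$$\delta_{JS}(X)=\Big(1-\frac b{\|X\|^2}\Big)X,\tag{1}$$
and we write conditions for it to dominate $X$ in the form
$$0<b<\frac{2\gamma}{E_0[\|X\|^{-2}]}.\tag{2}$$
At $\theta=0$ the risk difference is $b^2E_0[\|X\|^{-2}]-2b$, so $\gamma$ can never exceed 1.

Fourdrinier and Strawderman [11] obtained $\gamma=1-2/(p+k)$ when $p\ge4$ and $S$ is the projection of a spherically symmetric vector in $\mathbb R^{p+k}$. Their sequence passes through the bounds of [5] for $k=0$, of [7] for unimodal distributions ($k=2$), and of [16] for scale mixtures of normals ($k=\infty$). Other bounds depend on the ratio $F/f$, where $F(t)=\frac12\int_t^\infty f$. Berger [3] allows $b\le2(p-2)\inf F/f$. For $p\ge4$, the value $\gamma=1$ is known when $F/f$ is non-decreasing (see [4,6]), a condition that forces unimodality.

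In practice $X$ is often a mean of $n$ observations, and it is natural to ask how many extra dimensions those observations are worth. The usual treatment of samples (see, for example, [8]) notes that the mean is again spherically symmetric, and so gives the same $\gamma$ for every $n$. Averaging need not increase $k$ (Example 1). Nor does the central limit theorem settle the matter, since it is not uniform in the parent distribution.

Our answer is that, up to an absolute constant, the sample size multiplies the dimension. For $p\ge4$ and $n$ independent and identically distributed projections from $\mathbb R^{p+k}$, one may take
$$\gamma=1-\frac{C_0}{n(p+k)}.\tag{3}$$
The constant $C_0$, which we do not compute, depends neither on the parent distribution nor on $n$, $p$ or $k$. The order of the correction is optimal.

The case $n=\infty$ has an exact answer. Every infinitely divisible $S$ admits $\gamma=1$, for all $p\ge3$. So does $S=L_T$, where $L$ is a spherically symmetric Lévy process and $T$ is an independent random time. When $L$ is Brownian motion, this is the James–Stein bound of [16]. Stein identities for infinitely divisible laws appear in [2], and risk bounds based on Stein kernels and zero biasing in [10], but these works do not determine the minimax range of $b$.

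The proof for $n=\infty$ adapts Ginibre's duplication argument [12] from statistical mechanics. For non-random $T$, the inequality we need is a continuous counterpart of one that Price [14] derived from [15] for heat kernels on finite Abelian groups. For finite $n$ we also use approximation by an accompanying compound Poisson law, a classical device for which see [1].

Section 2 reduces domination to an inequality for the bivariate marginal of $S$. Section 3 proves that inequality in the two settings above. Section 4 has two examples, the second of which shows that the order in (3) is optimal. Section 5 contains concluding remarks, and technical lemmas are collected in the Appendix.

## 2. Dominating minimax results

Let $Z=(S_1^2+S_2^2)/2$, where $S_1,S_2$ are the first two coordinates of $S$. Given $\|S\|=\rho$, the variable $2Z/\rho^2$ is Beta$(1,p/2-1)$, so $Z$ has conditional density
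$$q_\rho(z)=\frac{p-2}{\rho^2}\Big(1-\frac{2z}{\rho^2}\Big)^{p/2-2}I_{[0,\rho^2/2)}(z).\tag{4}$$
Its unconditional density is $q=E[q_{\|S\|}]$. Put
$$M=q(0)=(p-2)E[\|S\|^{-2}],\qquad Q(z)=P(Z>z),$$
$$A(z)=\frac1z\int_0^zq,\qquad B(z)=\frac1z\int_0^zQ=E[\min(Z/z,1)].$$
These quantities are unchanged when $S$ is projected onto $\mathbb R^j$, $3\le j<p$. For $M$, this is because the reciprocal of a Beta$(j/2,(p-j)/2)$ variable has mean $(p-2)/(j-2)$.

**Theorem 2.1.** *Let $0<\gamma\le1$, and suppose that either*

(i) *$p\ge3$ and $MQ\ge\gamma q$ almost everywhere, or*

(ii) *$p\ge4$ and $MB\ge\gamma A$ on $(0,\infty)$.*

*Let $g$ be weakly differentiable with $E_\theta[\|g(X)\|^2]<\infty$, and let $h$ satisfy*

(a) *$\frac12\|g\|^2\le h\le-\operatorname{div}g$ almost everywhere;*

(b) *$h(x)=h_0+\int\|x-y\|^{-2}\mu(dy)$ for a constant $h_0\ge0$ and a non-negative measure $\mu$.*

*Then, for $a>0$, the risk difference between $X+ag(X)$ and $X$ satisfies*
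$$\Delta(\theta)\le a\Big(a-\frac\gamma M\Big)E_\theta[\|g(X)\|^2].\tag{5}$$

**Proof.** Let $\zeta$ be uniform on the unit ball and independent of $S$, and set
$$E^*_\theta[h]=E\Big[\frac{\|S\|^2}p\,h(\theta+\|S\|\zeta)\Big].$$
The divergence theorem on almost every ball centered at $\theta$ gives $E[S'g(\theta+S)]=E_\theta^*[\operatorname{div}g]$, as in [9]. By (a),
$$\Delta(\theta)\le a^2E_\theta[\|g(X)\|^2]-2aE^*_\theta[h].$$
Using (a) once more, it suffices to prove
$$M\,E_\theta^*[h]\ge\gamma\,E_\theta[h(X)].\tag{6}$$
By (b) and translation, only $h=1$ and $h(x)=\|x\|^{-2}$ need be considered.

Both (i) and (ii) give $MzB(z)\ge\gamma zA(z)$. Letting $z\to\infty$ yields $ME[Z]\ge\gamma$, which is (6) for $h=1$.

For $h(x)=\|x\|^{-2}$ and $\theta=0$, (6) reduces to $\gamma\le1$. For $\theta\ne0$, Lemma A.1 turns (6) into
$$\int_0^\infty\big(MQ(z)-\gamma q(z)\big)\,q_{\|\theta\|}(z)\,dz\ge0 .$$
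This is immediate under (i). If $p\ge4$, the density $q_{\|\theta\|}$ is non-increasing. It is therefore a mixture of uniform densities on intervals $(0,z)$, and (ii) suffices. □

Condition (a) is that of [9,11], while (b) replaces their superharmonicity and monotonicity conditions. For $p=4$, (b) holds for every non-negative superharmonic function, by the Riesz decomposition. For $p\ge5$ it is more restrictive.

**Corollary 2.1.** *Assume (i) or (ii). Let*
$$r(t)=\int_{[0,\infty)}\frac t{t+s}\,\pi(ds)$$
*for a probability measure $\pi$, or, if $p=4$, let $r$ be any concave function from $(0,\infty)$ to $(0,1]$. Then the Baranchik estimator $(1-b\,r(\|X\|^2)/\|X\|^2)X$ dominates $X$ under (2), and is minimax at the upper endpoint of (2). This includes the James–Stein estimator, for which $r=1$.*

**Proof.** Take
$$g(x)=-2(p-2)\frac{r(\|x\|^2)}{\|x\|^2}\,x,\qquad h(x)=2(p-2)^2\frac{r(\|x\|^2)}{\|x\|^2},\qquad a=\frac b{2(p-2)}.$$
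Condition (a) holds because $r$ is non-decreasing and at most 1. Finiteness of $E_\theta[\|g(X)\|^2]$ follows from (6) for $\|x\|^{-2}$ and Lemma A.1.

In the first case, (b) follows from the last identity of Lemma A.1, after rescaling. In the second case, $r$ is a non-negative mixture of the constant 1 and the functions $\min(1,t/s)$. In $\mathbb R^4$, $1/\max(\|x\|^2,s)$ is the average of $\|x-y\|^{-2}$ over the sphere $\|y\|^2=s$, so (b) holds again. □

## 3. Extension of minimax results to divisible distributions

Define $\Phi$ by $E[e^{i\xi'S}]=\Phi(\|\xi\|^2/2)$. Lemma A.2 expresses the quantities of Section 2 in terms of $\Phi$. From now on, $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $J_j$ be the Bessel functions and $\Omega(x)=2J_1(x)/x$. Then $\Omega(\|\xi\|)$ is the characteristic function of the uniform law on the unit sphere of $\mathbb R^4$, and also of the uniform law on the unit disc of $\mathbb R^2$. We use the standard facts
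$$J_0'=-J_1,\qquad x\Omega'(x)=-2J_2(x),\qquad |J_j(x)|\le\min(1,x^j,Cx^{-1/2})\quad(j=0,1,2),$$
$$\Omega\ge-\tfrac17,\qquad c\min(1,x^2)\le1-\Omega(x)\le x^2/8 .$$

**Theorem 3.1.** *Let $p\ge3$ and $S=L_T$, where $L$ is a spherically symmetric Lévy process and $T\ge0$ is independent of $L$. Then $MQ\ge q$ almost everywhere.*

**Proof.** The moment assumptions imply that $T>0$ almost surely and that $L$ has finite variance. The first two coordinates of $L_s$ have characteristic function $e^{-s\Psi(\xi)}$, $\xi\in\mathbb R^2$, where
$$\Psi(\xi)=\psi(\|\xi\|^2/2)=\tfrac12\sigma^2\|\xi\|^2+\int(1-\cos\xi'y)\,\nu(dy).$$
Here $\nu$ is rotation invariant and $\int\|y\|^2\nu(dy)<\infty$. Replacing the cosine by its circular average $J_0(\|\xi\|\|y\|)$ and differentiating, we find
$$K(\xi):=\psi'(\|\xi\|^2/2)=\sigma^2+\tfrac12\int\|y\|^2\,\Omega(\|\xi\|\|y\|)\,\nu(dy).$$
Thus $K$ is the cosine transform of a finite non-negative measure on $\mathbb R^2$. For fixed $z$, so is $J(\xi)=J_0(\sqrt{2z}\,\|\xi\|)$.

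Fix times $s_1\ge s_2>0$. Let $M^{(j)},Q^{(j)},q^{(j)}$ belong to $L_{s_j}$, and suppose that both $M^{(j)}$ are finite. By Lemma A.2, the integrals of $1$, $J$, $s_jK$ and $s_jKJ$ against $e^{-s_j\Psi(\xi)}d\xi/(2\pi)$ are $M^{(j)}$, $q^{(j)}(z)$, $1$ and $Q^{(j)}(z)$, respectively. Hence, for almost every $z$,
$$\begin{aligned}&M^{(1)}Q^{(2)}(z)+M^{(2)}Q^{(1)}(z)-q^{(1)}(z)-q^{(2)}(z)\\&\quad=\frac1{4\pi^2}\iint e^{-s_1\Psi(\xi_1)-s_2\Psi(\xi_2)}\,[s_1K(\xi_1)-s_2K(\xi_2)]\,[J(\xi_1)-J(\xi_2)]\,d\xi_1\,d\xi_2,\end{aligned}\tag{7}$$
and the integral converges absolutely.

Following [12], substitute $\xi_1=\alpha-\beta$ and $\xi_2=\alpha+\beta$. We claim that each of the three factors is a positive semidefinite kernel in $(\alpha,\beta)$. For the two brackets, this follows from
$$s_1\cos\xi_1'y-s_2\cos\xi_2'y=(s_1-s_2)\cos\alpha'y\,\cos\beta'y+(s_1+s_2)\sin\alpha'y\,\sin\beta'y$$
and its special case $s_1=s_2=1$. For the exponential, write
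$$\begin{aligned}-s_1\Psi(\xi_1)-s_2\Psi(\xi_2)={}&-(s_1+s_2)\big(\Psi(\alpha)+\Psi(\beta)\big)\\&+(s_1+s_2)\int(1-\cos\alpha'y)(1-\cos\beta'y)\,\nu(dy)\\&+(s_1-s_2)\Big(\sigma^2\alpha'\beta+\int\sin\alpha'y\,\sin\beta'y\,\nu(dy)\Big).\end{aligned}$$
The first line exponentiates to a positive kernel of rank one. The other two lines are positive semidefinite, and so are their exponentials, by the Schur product theorem. This proves the claim.

The integrand in (7) is therefore a continuous positive semidefinite kernel. Its integral over $[-l,l]^2\times[-l,l]^2$ is a limit of non-negative Riemann sums. Letting $l\to\infty$ shows that (7) is non-negative.

The left side of (7) is symmetric in the two times. We may thus replace them by independent copies of $T$, for which the $M^{(j)}$ are almost surely finite. Taking expectations gives $2MQ-2q\ge0$. □

**Corollary 3.1.** *Let $p\ge3$ and let $S$ be as in Theorem 3.1. In particular, $S$ may be infinitely divisible. Then the conclusions of Theorem 2.1 and Corollary 2.1 hold with $\gamma=1$. The estimator (1) is minimax if and only if*
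$$0\le b\le\frac2{E_0[\|X\|^{-2}]}.$$

**Proof.** Theorem 3.1 gives (i) with $\gamma=1$, and the infinitely divisible case is $T=1$. Necessity follows from the risk at $\theta=0$. □

We turn to finite samples. Suppose that
$$S=W_1+\dots+W_n,\tag{8}$$
where the $W_i$ are the projections onto $\mathbb R^p$ of independent and identically distributed spherically symmetric vectors in $\mathbb R^d$, with $d=p+k$ and $k\ge0$. The factor $1/n$ of a sample mean is absorbed into the $W_i$.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that, under (8) with $p\ge4$,*
$$MB(z)\ge\Big(1-\frac{C_0}{nd}\Big)A(z)\qquad\text{for all }z>0.$$

**Proof.** Part 1 proves this for $d\ge d_0$, where $d_0$ is an absolute constant. Part 2 proves $MB\ge(1-C/n)A$ for every $d\ge4$. This covers the remaining cases, since $C/n\le Cd_0/(nd)$ when $d<d_0$.

*Part 1: large $d$.* Rescale so that $z=1$. Let $R_i$ be the norm of the $i$th vector in $\mathbb R^d$, and put
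$$v_i=\frac{R_i^2}d,\qquad V=\sum_iv_i,\qquad\eta=\frac{\sum_iv_i^2}{V^2}\le1,\qquad\beta(V)=V(1-e^{-1/V}).$$
Note that $V>0$ almost surely. Take two independent sets of $n$ radii. For $j=1,2$, let $V_j,\eta_j$ and the conditional quantities $M_j,A_j,B_j$ belong to the $j$th set. Then
$$2(MB-A)=E\big[M_1(B_2-A_1/M_1)+M_2(B_1-A_2/M_2)\big].\tag{9}$$
Put
$$U=V_1+V_2,\qquad\Pi=(1+V_1)(1+V_2),\qquad G=\frac{(V_1-V_2)^2}{V_1V_2\,\Pi}.$$
For large $d$, Lemma A.4 gives $\frac12\le V_jM_j\le2$. Since $G\le1/V_1+1/V_2$, it follows that $E[G]<\infty$.

The derivative $\beta'(V)=1-e^{-1/V}(1+1/V)$ lies between $c(1+V)^{-2}$ and $C(1+V)^{-2}$. Consequently
$$\Big(\frac1{V_1}-\frac1{V_2}\Big)\big(\beta(V_2)-\beta(V_1)\big)\ge cG,\qquad|\beta(V_2)-\beta(V_1)|\le\frac{CU}\Pi .$$
Also $V_j/(1+V_j)^2\le U/\Pi$.

In (9), replace $B_j$ and $A_j/M_j$ by $\beta(V_j)$, and then $M_j$ by $1/V_j$. By Lemma A.4, the error inside the expectation is at most
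$$\frac Cd(\eta_1+\eta_2)\frac{U^2}{V_1V_2\Pi}=\frac Cd(\eta_1+\eta_2)\Big(G+\frac4\Pi\Big).$$
Therefore
$$2(MB-A)\ge\Big(c-\frac Cd\Big)E[G]-\frac Cd\,E\Big[\frac{\eta_1+\eta_2}\Pi\Big].\tag{10}$$

Let $\Sigma$ be the sum of the squares of all $2n$ numbers $v_i$. If $V_1/V_2\notin[\frac12,2]$, then $1/\Pi\le2G$. Otherwise both $V_j$ are at least $U/3$. In either case,
$$\frac{\eta_1+\eta_2}\Pi\le4G+\frac{81\,\Sigma}{U^2(1+U)^2}.$$
Condition on the unordered collection $\mathcal V$ of the $2n$ numbers. Their division into two sets of size $n$ is uniform, so
$$E[(V_1-V_2)^2\mid\mathcal V]=\frac{2n\Sigma-U^2}{2n-1}\ge\Sigma-\frac{U^2}{2n}.$$
Since $(V_1-V_2)^2/(U^2(1+U)^2)\le G$, we obtain
$$E\Big[\frac\Sigma{U^2(1+U)^2}\Big]\le E[G]+\frac1{2n}E\Big[\frac1{1+V_1}\Big].$$
Finally, $\beta(V)\ge V/(1+V)$, so Lemma A.4 gives $A_1\ge c/(1+V_1)$ for large $d$. Thus (10) becomes
$$2(MB-A)\ge\Big(c-\frac Cd\Big)E[G]-\frac C{nd}A .$$
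The first term is non-negative once $d_0$ is large enough.

*Part 2: arbitrary $d$.* We may assume $n\ge3$. Project onto $\mathbb R^4$ and rescale so that $z=\frac12$. Write
$$R=\|W_1\|,\qquad t=\sqrt{2u},\qquad w(u)=1-E[\Omega(Rt)]\in[0,\tfrac87].$$
Then $\Phi=(1-w)^n$ and $|uw'(u)|=|E[J_2(Rt)]|\le Cw(u)$. By Lemma A.5, $\int|\Phi|\le CM$.

Let $\epsilon=1/(nM)$ and $\tilde\Phi=e^{-nw-\epsilon u}$. This corresponds to the sum of a Poisson number of copies of $W_1$ and an independent $N(0,\epsilon I)$ vector. Its quantities, marked with tildes, satisfy $\tilde A\le\tilde M\tilde B$ by Theorem 3.1. Lemma A.6 gives $\tilde B\le B^+:=(1+C/n)B$. With $D=\Phi-\tilde\Phi$, Lemma A.2 then yields
$$A-MB^+\le\int_0^\infty D(u)\,\big(\Omega(t)-B^+\big)\,du.\tag{11}$$
It suffices to bound the right side by $CMB/n$.

With $m(x)=e^{-nx}-(1-x)^n$, we have
$$D=\Phi\,(1-e^{-\epsilon u})-m(w)e^{-\epsilon u},\qquad|D|\le\epsilon u|\Phi|+C/n,\tag{12}$$
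by (A.3). We claim that the negative part of $D$ satisfies
$$\int_0^\infty D_-\le CM/n.\tag{13}$$
Where $w>\frac12$, we have $D_-\le e^{-n/2-\epsilon u}+\Phi_-$, and Lemma A.5 applies. Where $w\le\frac12$, we have $D\ge e^{-nw}(e^{-nw^2}-e^{-\epsilon u})$. There $D_-$ vanishes unless $nw>\sqrt{u/M}$, in which case
$$D_-\le nw^2e^{-nw}\le\frac Cn\exp\big(-\tfrac12\sqrt{u/M}\big).$$
Integration proves (13).

Suppose first that $M\le1$. The bounds $\Omega(t)\le1-u/4+u^2/48$ and $\Omega(t)\le2/t$ give $\Omega(t)\le\max(\frac34,1-u/8)$. For $u\ge2M$, (A.4) therefore implies
$$\Omega(t)\le1-M/4\le B^+,$$
so the integrand in (11) is at most $CD_-$. For $u\le2M$, it is at most $C/n$ by (12). The integral is thus at most $CM/n\le CMB/n$.

Suppose next that $M>1$, so that $MB\ge\frac12$ by (A.4). By (13), $-B^+\int D\le CMB/n$. It remains to show that $|\int D\,\Omega(t)\,du|\le C/n$.

On $[0,1]$ we have $|D|\le C/n$. On $[1,\infty)$, integrate by parts using $\Omega(t)=-2\frac d{du}J_0(t)$. This gives
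$$\Big|\int_0^\infty D\,\Omega(t)\,du\Big|\le\frac Cn+C\int_1^\infty|D'(u)|\,u^{-1/4}du .$$
Now $|u\Phi'|\le Cnw|1-w|^{n-1}$, which is at most $C/n$ where $w>\frac12$. Differentiating (12) and using (A.3), we get
$$|D'|\le\frac C{nu}+\epsilon|\Phi|+C\epsilon\,nw\,\Phi\,I_{\{w\le1/2\}}.$$
Where $w\le\frac12$, distinguishing $nw\le u^{1/4}$ from $nw>u^{1/4}$ shows that
$$nw\,\Phi\le u^{1/4}\Phi+C\exp(-u^{1/4}/2).$$
Hence $\int_1^\infty|D'|u^{-1/4}du\le C/n+C\epsilon(M+1)\le C/n$. □

**Corollary 3.2.** *Let $p\ge4$ and $n(p+k)>C_0$. Let $X$ be the mean of $n$ independent and identically distributed observations, each the projection of a vector spherically symmetric about $(\theta,0)\in\mathbb R^{p+k}$. Then the conclusions of Theorem 2.1 and Corollary 2.1 hold with $\gamma$ given by (3). In particular, (1) dominates $X$ provided*
$$0<b<\Big(1-\frac{C_0}{n(p+k)}\Big)\frac2{E_0[\|X\|^{-2}]}.$$

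**Proof.** Theorem 3.2 gives (ii). □

## 4. Examples

The first example shows that the results of Section 3 cannot be obtained by finding a larger $k$. The second shows that (3) has the right order. In both, $\omega_d$ denotes the function $\Phi$ of the uniform law on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

**Example 1.** Let $S$ be the sum of a $N(0,\sigma^2I)$ vector and a Poisson(1) number of vectors uniform on the unit sphere of $\mathbb R^p$, all independent. By Corollary 3.1 and Lemma A.2, for $p\ge3$ the estimator (1) is minimax exactly when
$$0\le b\le2(p-2)\Big/\int_0^\infty\exp\{\omega_p(u/p)-1-\sigma^2u\}\,du .$$

For small $\sigma$, this law is not a projection from $\mathbb R^{p+1}$. Otherwise, by Lévy's continuity theorem, its limit as $\sigma\to0$ would be such a projection. But that limit gives positive mass to the unit sphere, which no projection from $\mathbb R^{p+1}$ does.

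By [11, Theorem 3.1], the density is then not unimodal, so $F/f$ is not non-decreasing. Of the bounds in [11], only the one for $k=0$ is available. It gives half of the true range when $p=4$, and does not apply when $p=3$.

The same argument shows that averaging need not increase $k$. In (8), let the radii take the values 1 and $\sigma$ with equal probability. For each $n$ and all sufficiently small $\sigma$, the sum is not a projection from $\mathbb R^{p+k+1}$. Related examples, with two summands of unequal radii, are given in [13].

**Example 2.** In (8), let $p\ge4$ and let every radius equal $\sqrt{d/n}$. We exclude $(n,k)=(1,0)$, so that $S$ has a density. Then $\Phi(u)=\omega_d(u/n)^n$ and $E[Z]=1$. By Lemma A.1 and monotone convergence, the risk difference of (1) satisfies
$$\lim_{\|\theta\|\to\infty}\|\theta\|^2\Delta(\theta)=b^2-2(p-2)b .$$
Hence any valid $\gamma$ in (2) is at most $M$. We show that
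$$M=1-\frac{2+o(1)}{n(d+2)}\qquad\text{as }nd\to\infty.\tag{14}$$

By passing to subsequences, we may assume either that $d\to\infty$, or that $d$ is fixed and $n\to\infty$. For fixed $u$, in both cases $\frac{d+2}d\,e^y\omega_d''(y)\to1$ uniformly on $[0,u/n]$, by (A.1). Then (A.2) gives
$$n(d+2)\big(\Phi(u)-e^{-u}\big)\to-u^2e^{-u}.$$

If $d\to\infty$, Lemma A.3 supplies an integrable dominating function. If $d$ is fixed, then $\omega_d(x)=O(x^{-3/4})$, so both $|\omega_d(x)|$ and $e^{-x}$ are at most $(1+c_dx)^{-1/2}$ for some $c_d>0$. Also $|\omega_d(x)-e^{-x}|\le x^2$ by (A.2). For $n\ge16$, telescoping gives
$$n|\Phi(u)-e^{-u}|\le u^2(1+c_du/n)^{-(n-1)/2}\le u^2(1+c_du/16)^{-4}.$$
Since $M=\int\Phi$, dominated convergence proves (14).

## 5. Concluding remarks

The bounds of [11] approach $2/E_0[\|X\|^{-2}]$ as the error distribution extends to more dimensions. We have shown that the same limit is approached as the error splits into more independent and identically distributed parts. For $p\ge4$, the worst relative shortfall is of order $1/(n(p+k))$. For infinitely divisible errors and $p\ge3$ there is no shortfall.

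Our proof does not give a useful numerical value of $C_0$. The value $C_0=2$ is valid for $n=1$ by [5,11], and (14) shows that no smaller absolute constant is possible. We do not know whether it is valid for all $n$. If so, the sample would allow the same fraction $\gamma$ as a single spherically symmetric vector in $\mathbb R^{n(p+k)}$. We also leave open the case $p=3$ with finite $n$, and the extension of Corollary 2.1 to all concave $r$ when $p\ne4$.

## Appendix

**Lemma A.1.** *Let $p\ge3$, let $S$ have a spherically symmetric density, and let $\theta\ne0$. Then, with $h(x)=\|x\|^{-2}$,*
$$(p-2)E_\theta[h(X)]=\int_0^\infty q\,q_{\|\theta\|},\qquad(p-2)E^*_\theta[h]=\int_0^\infty Q\,q_{\|\theta\|}.$$
*In particular, if the density of $S$ is proportional to $(1+\|s\|^2)^{1-p}$, then $E[\|\theta+S\|^{-2}]=1/(1+\|\theta\|^2)$.*

**Proof.** Let $Y$ be the sum of two independent vectors, uniform on spheres of radii $\rho\ne\lambda$. It is spherically symmetric and bounded away from 0. By (4), its bivariate marginal density is continuous at 0, with value $(p-2)E[\|Y\|^{-2}]/(2\pi)$.

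This density is also the convolution of the two bivariate marginal densities, whose only possible singularities lie on distinct circles. The convolution is therefore continuous at 0, with value $\int q_\rho q_\lambda/(2\pi)$. Hence
$$(p-2)E[\|Y\|^{-2}]=\int_0^\infty q_\rho\,q_\lambda .$$
Take $\lambda=\|\theta\|$ and average over $\rho$ to get the first formula. The second follows in the same way from
$$\frac{\rho^2}pE[q_{\rho\|\zeta\|}(z)]=\Big(1-\frac{2z}{\rho^2}\Big)_+^{p/2-1}=\int_z^\infty q_\rho .$$

In the special case, $q(z)=(p-2)(1+2z)^{-p/2}$. On $(0,\lambda^2/2)$, the product $q\,q_\lambda$ then has the primitive
$$-\frac{p-2}{1+\lambda^2}\Big(\frac{1-2z/\lambda^2}{1+2z}\Big)^{p/2-1}.\qquad\square$$

**Lemma A.2.** *For any spherically symmetric $S$ in dimension at least 3,*
$$B(z)=\int_0^\infty(1-\Phi(u))\,J_2(2\sqrt{uz})\,\frac{du}u .$$
*If $\Phi_-$ is integrable, then $M=\int_0^\infty\Phi$. If $\Phi$ is integrable, then*
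$$q(z)=\int_0^\infty\Phi(u)J_0(2\sqrt{uz})\,du\ \text{ a.e.},\qquad A(z)=\int_0^\infty\Phi(u)\Omega(2\sqrt{uz})\,du .$$
*If $\Phi'$ is also integrable, the last two formulas give $Q$ and $B$ when $\Phi$ is replaced by $-\Phi'$.*

**Proof.** For $N$ standard normal, $E[e^{-s\|S\|^2/2}]=E[\Phi(s\|N\|^2/2)]$. Integrating over $s>0$ gives the formula for $M$.

The formula for $q$ is Fourier inversion in the plane, and $A$ follows by averaging in $z$. The first formula for $B$ is Fourier inversion applied to $(1-\|y\|^2/(2z))_+$, whose transform $2\pi J_2(2\sqrt{uz})/u$ is integrable.

Finally, $z\,\Omega(2\sqrt{uz})=-\partial_uJ_0(2\sqrt{uz})$. An integration by parts in $Q=1-zA$ gives the formula for $Q$, and $B$ follows by averaging. □

The function $\omega_d(x)={}_0F_1(;d/2;-dx/2)$ tends to $e^{-x}$ locally uniformly as $d\to\infty$. Its power series gives
$$\omega_d'(x)=-\omega_{d+2}\Big(\frac{d}{d+2}\,x\Big),\qquad\frac{2x}d\,\omega_d''+\omega_d'+\omega_d=0,\tag{A.1}$$
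and hence
$$\omega_d(x)-e^{-x}=-\frac2d\int_0^xe^{y-x}\,y\,\omega_d''(y)\,dy.\tag{A.2}$$

**Lemma A.3.** *There is an absolute constant $d_0$ such that, if $d\ge d_0$, $v_i\ge0$ and $\sum v_i=1$, the function $H(u)=\prod_i\omega_d(v_iu)-e^{-u}$ satisfies*
$$|H^{(j)}(u)|\le\frac Cd\Big(\sum_iv_i^2\Big)(1+u)^{-3},\qquad j=0,1,2 .$$

**Proof.** Let $\ell(x)=(1+x/14)^{-1}$, so that $\ell(x)^7\ge e^{-x/2}$. We first show that $|\omega_d|\le\ell^7$ for large $d$.

We have $\omega_d(x)=E[\cos(\sqrt{2x}\,Y)]$, where $Y$ has density proportional to $(1-y^2/d)_+^{(d-3)/2}$. For $d\ge70$, the sixteenth derivative of this density is bounded by $C(1+|y|)^{16}e^{-y^2/4}$. Thus $|\omega_d(x)|\le Cx^{-8}\le\ell(x)^7$ for $x$ beyond an absolute constant $x_0$. On $[0,1]$,
$$0\le1-x\le\omega_d(x)\le1-x+x^2/2\le e^{-x/2}.$$
On $[1,x_0]$, the bound follows for large $d$ from uniform convergence to $e^{-x}$.

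By (A.1), $|\omega_d^{(j)}|\le C\ell^7$ for $j\le3$. Put $e_d(x)=\omega_d(x)-e^{-x}$. Since $e^y\ell(y)^7$ is increasing, (A.2) and the relation $e_d'=-e_d-2x\omega_d''/d$ give
$$|e_d^{(j)}(x)|\le\frac Cd\,x^{2-j}\ell(x)^5,\qquad j=0,1,2 .$$
Now write
$$H(u)=\sum_ie_d(v_iu)\prod_{l<i}\omega_d(v_lu)\prod_{l>i}e^{-v_lu}.$$
Each factor $\omega_d(x)$ or $e^{-x}$ is bounded by $\ell(x)^5$, and its first two derivatives by $C\ell(x)^5$. Leibniz's rule and $\sum v_l=1$ therefore give
$$|H^{(j)}(u)|\le\frac Cd\sum_iv_i^2\,(1+u)^2\prod_l\ell(v_lu)^5 .$$
The result follows from $\prod_l\ell(v_lu)\le\ell(u)$. □

**Lemma A.4.** *Let $\Phi(u)=\prod_i\omega_d(v_iu)$ with fixed $v_i\ge0$, not all zero. Define $V$, $\eta$ and $\beta$ as in the proof of Theorem 3.2. For $d$ larger than an absolute constant,*
$$|VM-1|\le\frac{C\eta}d,\qquad|B(1)-\beta(V)|+\Big|\frac{A(1)}M-\beta(V)\Big|\le\frac{C\eta}d\,\frac V{(1+V)^2}.$$

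**Proof.** Rescale so that the $v_i$ sum to 1. The argument of $A$ and $B$ becomes $z=1/V$, and $\beta=(1-e^{-z})/z$. With $H$ as in Lemma A.3, we have $H(0)=H'(0)=0$ and
$$|M-1|=\Big|\int H\Big|\le C\eta/d .$$
It remains to bound $|B-\beta|$ and $|A-M\beta|$ by $C(\eta/d)\min(z,1/z)$. Below, $\Omega$ and $J_0$ are evaluated at $2\sqrt{uz}$.

For $z\le1$, Lemma A.2 gives
$$B-\beta=\int H'\,(1-\Omega)\,du,\qquad A-M\beta=\int H\,(\Omega-\beta)\,du .$$
Both $|1-\Omega|$ and $|\Omega-\beta|$ are at most $(1+u)z$.

For $z\ge1$, integration by parts gives
$$z(B-\beta)=-\int H''J_0\,du,\qquad z(A-\beta)=\int H'J_0\,du,$$
and $\beta\le1/z$. In both cases Lemma A.3 gives the required bound. □

The last two lemmas use the setting of Part 2 of the proof of Theorem 3.2.

**Lemma A.5.** *For $n\ge3$, $\int\Phi_-\le Cn7^{-n}M$. Consequently $\int\Phi=M$ and $\int|\Phi|\le CM$.*

**Proof.** Let $\tau$ be independent of $R$, with $P(\tau\ge x)=\min(1,14/x)$. Since $\Omega_-(x)\le\min(\frac17,\frac2x)$,
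$$(1-w(u))_-\le\tfrac17P(Rt\le\tau).$$
Let $R_*=\max_i\|W_i\|$. Jensen's inequality, conditionally on the norms of the $W_i$, gives $M\ge(2/n)E[R_*^{-2}]$. Hence, for fixed $x>0$,
$$\int_0^\infty P(Rt\le x)^n\,du=\frac{x^2}2E[R_*^{-2}]\le\frac{x^2nM}4 .$$
Minkowski's inequality in $L^n(du)$ now yields
$$\int\Phi_-\le7^{-n}\big(E[\tau^{2/n}]\big)^n\,\frac{nM}4,$$
and $(E[\tau^{2/n}])^n\le(E[\tau^{2/3}])^3<\infty$. The remaining assertions follow from Lemma A.2. □

**Lemma A.6.** *For $n\ge3$ and $0\le x\le\frac87$,*
$$|m(x)|+|xm'(x)|\le C/n,\qquad|m'(x)|+|xm''(x)|\le C.\tag{A.3}$$
*Moreover, at $z=\frac12$,*
$$B\ge1-M/4,\qquad B\ge\tfrac12\min(1,1/M),\tag{A.4}$$
*and $\tilde B\le(1+C/n)B$.*

**Proof.** For $x>\frac12$, all terms in (A.3) are exponentially small in $n$. For $x\le\frac12$, we have $e^{-nx-nx^2}\le(1-x)^n\le e^{-nx}$. Hence
$$0\le m(x)\le nx^2e^{-nx},\qquad|(1-x)^{n-j}-e^{-nx}|\le C(x+nx^2)e^{-nx}\quad(j=1,2).$$
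Inserting these in the formulas for $m'$ and $m''$ proves (A.3).

In dimension 4, (4) gives $q\le M$, so $Q(y)\ge(1-My)_+$. Averaging over $(0,\frac12)$ proves (A.4).

We need one more lower bound on $B$. Let $\kappa=E[\min(R^2,1)]$, so that $|1-w(\frac12)|\le\max(\frac17,1-c\kappa)$. Since $\min(x^2,1)\ge\frac12(1-J_0(x))$,
$$B\ge\tfrac12\big(1-\Phi(\tfrac12)\big)\ge c\min(1,n\kappa).$$
In view of this and (A.4), the last assertion will follow from
$$\tilde B-B\le\frac Cn\min\Big(1,\;n\kappa+\frac1M\Big).\tag{A.5}$$

By Lemma A.2, $\tilde B-B=\int D\,J_2(t)\,du/u$. By (12) and Lemma A.5, this is at most $C/n$, which is the first bound in (A.5).

For the second bound, note that $y\mapsto\min(\|y\|^2,1)-\|y\|^2$ is concave on $\mathbb R^2$. The normal component of $\tilde\Phi$ therefore adds at most $2\epsilon=2/(nM)$ to $\tilde B$. It remains to show that
$$\Big|\int_0^\infty m(w)\,J_2(t)\,\frac{du}u\Big|\le C\kappa.\tag{A.6}$$

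Let $\chi$ be the first coordinate of $W_1I_{\{R\le1\}}$, and let $w_0(t)=E[1-\cos t\chi]$. Then $|w-w_0|\le2\kappa$, so by (A.3) replacing $w$ by $w_0$ changes the integral by at most $C\kappa$. Since $E[\chi^2]\le\kappa$, the derivatives in $t$ satisfy
$$|w_0''|\le\kappa,\qquad(w_0')^2\le2\kappa w_0 .$$
By (A.3), the function $\phi(t)=m(w_0(t))$ has $|\phi''|\le C\kappa$. Also $\phi$ and $\phi'$ are bounded and vanish at 0. Two integrations by parts give
$$\int_0^\infty\phi(t)\,\frac{2J_2(t)}t\,dt=\int_0^\infty\phi'(t)\,\Omega(t)\,dt=\int_0^\infty\phi''(t)\Big(\int_t^\infty\Omega\Big)dt .$$
The inner integral is bounded, and
$$\int_t^\infty\Omega=\frac{2J_0(t)}t-2\int_t^\infty\frac{J_0(x)}{x^2}\,dx=O(t^{-3/2}).$$
It is thus integrable, and (A.6) follows. □
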